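# A short proof of one-bit consensus for single-input controllable linear multi-agent systems over undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the one-bit consensus theorem of An, Wang, Zhao and Zhang. The algorithm and the setting are theirs: single-input controllable agents, a stable compression polynomial, independent Gaussian communication noises, and an undirected network. The network is either fixed and connected, or switches among jointly connected graphs according to an irreducible Markov chain. The original proof treats the consensus error and the estimation error through two coupled Lyapunov inequalities. We measure disagreement by the Laplacian potential instead. Completing one square at each agent then removes the coupling and leaves a scalar recursion. Mean square consensus and the rate $O(1/t)$ follow under gain conditions weaker than the original ones. Markovian switching requires only a correction of order $1/t$ to the same function.

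**Index Terms**—consensus, one-bit data rate, communication noise, Laplacian potential, Markovian switching topologies

## I. Introduction

### A. Background and motivation

When each link of a multi-agent system (MAS) carries one noisy bit per step, an agent must estimate its neighbors while steering toward them. Estimation errors disturb the motion, and the motion shifts the quantities being estimated. This feedback is the main obstacle to proving consensus.

An, Wang, Zhao and Zhang [1] proved that one bit suffices for any single-input controllable linear dynamics. Under explicit gain conditions, their algorithm reaches mean square consensus at the rate $O(1/t)$, both on a fixed graph [1, Theorem 2] and under Markovian switching [1, Theorem 4]. Our aim is to obtain these conclusions by a simpler argument, for all the gains that they allow.

### B. Related literature

Zhao et al. [2] treated first-order agents with binary-valued communications by a two-time-scale algorithm. Wang et al. [3] obtained a faster rate using the recursive projection estimator of Guo and Zhao [4], and Hu et al. [5] allowed independently switching graphs. To reach higher-order agents, [1] combines this estimator with a reduction to a scalar state in the manner of Cheng et al. [6].

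The proof in [1] is the only one we know of its theorem. It bounds the mean square consensus error and estimation error in terms of each other, and solves the resulting $2\times2$ recursion with a lemma from [5]. It then recovers the full state from a stochastic difference equation, one characteristic root at a time. Pairs of coupled Lyapunov functions are also used for one-bit tracking [7] and distributed estimation [8].

Our tools are classical. The Laplacian potential is familiar from noise-free consensus [9], and the scalar recursion is of the type studied by Chung [10]. Removing Markovian fluctuations through a Poisson equation is standard in stochastic approximation [11]; see [12] for mean square bounds and [13] for a correction placed inside the Lyapunov function. We also keep three elementary observations from [1]: the compressed states stay in an interval, projection cannot increase an estimation error, and the noise density is bounded below on the relevant range.

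### C. Main contribution

Under the assumptions of [1], restated in Sections II and III, this paper contributes the following.

- **A Lyapunov function without coupling.** We add the squared estimation errors to the Laplacian potential. A scalar identity bounds the drift of this sum with no cross terms left over (Lemma 2). This is the new step. It replaces the two coupled inequalities, the matrix recursion and its eigenvalue analysis.
- **One computation for both network models.** The same drift bound serves for fixed and switching graphs. In both cases one stable linear filter recovers the full state.
- **Weaker gain conditions.** On a fixed connected graph, consensus holds if $\beta f_M>\gamma d_{\max}$. The rate is $O(1/t)$ if $\beta f_M>\gamma d_{\max}+\frac12$ and $\gamma\lambda_2>1$. Here $\beta$ and $\gamma$ are the estimation and control gains, $f_M$ is a lower bound for the noise density, $d_{\max}$ is the maximum degree, and $\lambda_2$ is the algebraic connectivity.

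Sections II and III describe the problem and the algorithm. Section IV proves the basic lemmas and settles the fixed topology case, and Section V treats switching. Section VI deduces the theorems of [1] with their original constants, and Section VII concludes. No result of [1] is used.

## II. Preliminaries and problem formulation

### A. Basic concept

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. Every constant implied by $O(\cdot)$ is deterministic and independent of $t$.

### B. Graph theory

Let $G_1,\dots,G_h$ be undirected graphs on $N\ge2$ agents. The graph $G_k$ has adjacency entries $a_{ij}^k\in\{0,1\}$ and Laplacian $L_k$. Let $d_{\max}$ be the largest degree occurring in any $G_k$. The topology at time $t$ is $G_{m(t)}$, where $m(t)$ is a homogeneous Markov chain with transition matrix $P$. A fixed topology is the case $h=1$.

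**Assumption 1.** The union of $G_1,\dots,G_h$ is connected, and $P$ is irreducible.

Let $\pi$ be the stationary distribution, whose entries are all positive. Set

$$
w_{ij}=\sum_k\pi_ka_{ij}^k,\qquad L=\sum_k\pi_kL_k,\qquad \mathcal E=\{(i,j):w_{ij}>0\},
$$

$$
w_{\min}=\min_{(i,j)\in\mathcal E}w_{ij},\qquad \Delta=\max_i\sum_jw_{ij}.
$$

For a fixed topology, $w_{\min}=1$ and $\Delta=d_{\max}$. Sums over $j$ run over the neighbors of $i$ in the union graph.

The matrix $L$ acts by $(Lz)_i=\sum_jw_{ij}(z_i-z_j)$. It is symmetric and positive semidefinite, and its kernel consists of the constant vectors. Let $\lambda_2$ be its smallest positive eigenvalue. Expansion in eigenvectors gives

$$
\|Lz\|^2\ge\lambda_2\,z^TLz,\qquad z^TLz\ge\lambda_2\sum_i(z_i-\bar z)^2,\tag{1}
$$

where $\bar z=\frac1N\sum_iz_i$.

### C. Problem formulation

Agent $i$ has state $x_i(t)\in\mathbb R^n$, input $u_i(t)\in\mathbb R$, and dynamics

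$$
x_i(t+1)=Ax_i(t)+Bu_i(t).\tag{2}
$$

Each agent $j$ compresses its state to a scalar $z_j(t)$. A current neighbor $i$ observes only the bit

$$
s_{ij}(t)=\mathbb 1_{\{z_j(t)+d_{ij}(t)\le c_{ij}\}},\tag{3}
$$

where $c_{ij}$ is a threshold and $d_{ij}(t)$ is the communication noise.

**Assumption 2.** The pair $(A,B)$ is controllable.

**Assumption 3.** The noises $d_{ij}(t)$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, and are independent of the chain. Their distribution function is $F$ and their density is $f$.

**Definition 1.** Let $\bar x(t)=\frac1N\sum_ix_i(t)$. The MAS reaches *consensus* if, for every $i$, $E\|x_i(t)\|^2<\infty$ and $E\|x_i(t)-\bar x(t)\|^2\to0$.

## III. The algorithm

As in [1], we use Assumption 2 to work in the Brunovsky canonical form

$$
A=\begin{bmatrix}0&1&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\ 0&0&\cdots&1\\ a_1&a_2&\cdots&a_n\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \vdots\\ 0\\ 1\end{bmatrix}.
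$$

A change of coordinates affects only the constants in our estimates. Put

$$
K_2=[b_1,\dots,b_{n-1},1],\qquad K_1=K_2(I-A).
$$

Written entry by entry, $K_1$ is the feedback gain of [1].

**Assumption 4.** All roots of $s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1$ lie in the open unit disk.

**Algorithm 1** ([1]).

*Initiation.* Choose gains $\beta,\gamma>0$ and a positive integer $t_0>\gamma d_{\max}-1$. Fix initial values $x_i(t_0+1)$ and $\hat z_{ij}(t_0)$, and let $M>0$ bound all $|K_2x_i(t_0+1)|$ and $|\hat z_{ij}(t_0)|$. For $t>t_0$, perform the following steps.

*Step 1: Communication.* Use $z_j(t)=K_2x_j(t)$ in (3).

*Step 2: Estimation.* Let $\Pi_M$ be the projection onto $[-M,M]$. For $(i,j)\in\mathcal E$, set

$$
\hat z_{ij}(t)=\Pi_M\Big\{\hat z_{ij}(t-1)+\frac\beta t\,a_{ij}^{m(t)}\big(F(c_{ij}-\hat z_{ij}(t-1))-s_{ij}(t)\big)\Big\}.\tag{4}
$$

*Step 3: Control.* Apply

$$
u_i(t)=K_1x_i(t)+\frac\gamma{t+1}\sum_ja_{ij}^{m(t)}\big(\hat z_{ij}(t)-z_i(t)\big).
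$$

*Remark 1.* We have made explicit some conventions that [1] uses in its proofs. The choice of $t_0$ comes from the proof of its Lemma 2, and symmetric Laplacians are needed in its Lemmas 1 and 9. Its switching analysis uses an ergodic chain and treats the noises as independent of it. We do not need aperiodicity.

Since $K_2B=1$, we have $z_i(t+1)=K_2Ax_i(t)+u_i(t)$. Since $K_2A+K_1=K_2$, this becomes

$$
z_i(t+1)=z_i(t)+\frac\gamma{t+1}\sum_ja_{ij}^{m(t)}\big(\hat z_{ij}(t)-z_i(t)\big).\tag{5}
$$

## IV. Main results

All results below concern Algorithm 1. The lemmas of this section hold for every $h$, so Section V can use them unchanged. The convergence rate is governed by

$$
\mu=\min\big\{\gamma\lambda_2,\ 2(\beta f_Mw_{\min}-\gamma\Delta)\big\},\qquad f_M=\min_{i,j}f(|c_{ij}|+M).\tag{6}
$$

We call an exponent $\nu$ *admissible* if $0<\nu\le1$ and $\nu<\mu$.

### A. Properties of compressed states and their estimates

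The state of (4)–(5) is $y(t)=(z(t),\hat z(t-1))$. For a point $y=(z,\hat z)$, write $e_{ij}=\hat z_{ij}-z_j$ and define

$$
V(y)=z^TLz+R(y),\qquad R(y)=\sum_{(i,j)\in\mathcal E}w_{ij}e_{ij}^2 .
$$

Let $D_k(y)$ be the vector whose $z_i$-component and $\hat z_{ij}$-component are, respectively,

$$
\gamma\sum_ja_{ij}^k(\hat z_{ij}-z_i)\qquad\text{and}\qquad\beta a_{ij}^k\big(F(c_{ij}-\hat z_{ij})-F(c_{ij}-z_j)\big).
$$

This is the mean direction of motion on the graph $G_k$. The corresponding drift of $V$ and its stationary average are

$$
g_k=\nabla V^TD_k,\qquad \bar g=\sum_k\pi_kg_k .
$$

**Lemma 1.** *Under Assumptions 1–3, $y(t)$ stays in the cube $\mathcal C=[-M,M]^{N+|\mathcal E|}$, its increments satisfy $y(t+1)-y(t)=O(1/t)$, and*

$$
EV(y(t+1))\le E\Big[V(y(t))+\frac1t\,g_{m(t)}(y(t))\Big]+O(t^{-2}).\tag{7}
$$

*Proof.* The estimates lie in $[-M,M]$ by construction. Since $\gamma d_{\max}<t+1$, (5) expresses $z_i(t+1)$ as a convex combination of $z_i(t)$ and some estimates. Hence $y(t)\in\mathcal C$ by induction.

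Form $\tilde y$ from $y(t+1)$ by keeping $z(t+1)$ and replacing each $\hat z_{ij}(t)$ with the argument of $\Pi_M$ in (4). Then $\tilde y-y(t)=O(1/t)$. The map $\Pi_M$ does not increase the distance to any point of $[-M,M]$. Taking that point to be $\hat z_{ij}(t-1)$ gives $y(t+1)-y(t)=O(1/t)$. Taking it to be $z_j(t+1)$, and using that $V$ is quadratic, gives

$$
V(y(t+1))\le V(\tilde y)=V(y(t))+\nabla V(y(t))^T(\tilde y-y(t))+O(t^{-2}).
$$

Given $y(t)$ and $m(t)$, the bit $s_{ij}(t)$ has mean $F(c_{ij}-z_j(t))$. In (5), replacing $\frac1{t+1}$ by $\frac1t$ and $\hat z_{ij}(t)$ by $\hat z_{ij}(t-1)$ costs $O(t^{-2})$. Therefore

$$
E[\tilde y-y(t)\mid y(t),m(t)]=\frac1tD_{m(t)}(y(t))+O(t^{-2}).
$$

As $\nabla V$ is bounded on $\mathcal C$, taking expectations yields (7). ∎

The next lemma handles the feedback between estimation and control.

**Lemma 2.** *Under Assumptions 1 and 3, $\bar g\le-\mu V$ on $\mathcal C$.*

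*Proof.* For each agent, put

$$
v_i=(Lz)_i,\qquad p_i=\sum_jw_{ij}e_{ij},\qquad q_i=\sum_jw_{ji}e_{ji}.
$$

Then $\partial V/\partial z_i=2(v_i-q_i)$ and $\partial V/\partial\hat z_{ij}=2w_{ij}e_{ij}$. The matching components of $\sum_k\pi_kD_k$ are $-\gamma(v_i-p_i)$ and $-\beta w_{ij}f(\zeta_{ij})e_{ij}$. Here the mean value theorem supplies $\zeta_{ij}$ with $|\zeta_{ij}|\le|c_{ij}|+M$, so that $f(\zeta_{ij})\ge f_M$. Thus

$$
\bar g\le-2\gamma\sum_i(v_i-p_i)(v_i-q_i)-2\beta f_Mw_{\min}R .
$$

Now apply at each agent the identity

$$
2(v-p)(v-q)=v^2-p^2-q^2+(v-p-q)^2\tag{8}
$$

and discard the last square. By the Cauchy–Schwarz inequality, $p_i^2\le\Delta\sum_jw_{ij}e_{ij}^2$ and $q_i^2\le\Delta\sum_jw_{ji}e_{ji}^2$, so $\sum_i(p_i^2+q_i^2)\le2\Delta R$. Hence

$$
\bar g\le-\gamma\|Lz\|^2-2(\beta f_Mw_{\min}-\gamma\Delta)R\le-\mu V,
$$

where the last step uses (1) and (6). ∎

*Remark 2.* In [1], disagreement is measured by $\sum_i(z_i-\bar z)^2$. The gradient of that function is not proportional to the vector $Lz$ that moves the agents, and the resulting cross terms are balanced through spectral constants. With $z^TLz$, the same number $v_i$ occurs in the gradient and in the motion, which is why (8) applies.

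We also need the following form of Chung's lemma [10].

**Lemma 3.** *Let $\nu$ be admissible and $C>0$. Suppose that a real sequence satisfies*

$$
U(t+1)\le\Big(1-\frac\mu t\Big)U(t)+\frac C{t^2},\qquad t>t_0.\tag{9}
$$

*Then there is a constant $K$ such that $U(t)\le Kt^{-\nu}$ for all large $t$.*

*Proof.* Fix an integer $t_1>\max\{t_0,\mu\}$, and choose $K\ge C/(\mu-\nu)$ so that the bound holds at $t_1$. If it holds at some $t\ge t_1$, then $t^{-2}\le t^{-1-\nu}$ and Bernoulli's inequality give

$$
U(t+1)\le Kt^{-\nu}\Big(1-\frac\mu t+\frac{\mu-\nu}t\Big)=Kt^{-\nu}\Big(1-\frac\nu t\Big)\le K(t+1)^{-\nu}.
$$

The claim follows by induction. ∎

**Theorem 1.** *Let the topology be fixed, and let Assumptions 1–3 hold. For every admissible $\nu$ and every $(i,j)\in\mathcal E$,*

$$
E|z_i(t)-\bar z(t)|^2=O(t^{-\nu}),\qquad E|\hat z_{ij}(t)-z_j(t)|^2=O(t^{-\nu}).\tag{10}
$$

*Proof.* Here $g_{m(t)}=\bar g$, so by Lemmas 1 and 2 the sequence $EV(y(t))$ satisfies (9). Lemma 3 gives $EV(y(t))=O(t^{-\nu})$. The first bound in (10) now follows from (1). The second follows from $w_{ij}e_{ij}^2\le V$ and $\hat z_{ij}(t)=\hat z_{ij}(t-1)+O(1/t)$. ∎

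### B. Consensus of the original states

The full state is the output of a stable filter driven by the compressed state.

**Lemma 4.** *Under Assumptions 1–4, the states $x_i(t)$ are bounded by a deterministic constant. If $E|z_i(t)-\bar z(t)|^2=O(t^{-\nu})$ for some $\nu>0$, then $E\|x_i(t)-\bar x(t)\|^2=O(t^{-\nu})$.*

*Proof.* Substituting $u_i(t)=z_i(t+1)-K_2Ax_i(t)$ into (2) gives

$$
x_i(t+1)=Sx_i(t)+Bz_i(t+1),\qquad S=A-BK_2A .
$$

The matrix $S$ is the companion matrix with last row $[0,-b_1,\dots,-b_{n-1}]$. Its eigenvalues are $0$ and the roots in Assumption 4, so $\|S^\tau\|=O(\rho^\tau)$ for some $\rho\in(0,1)$. Iteration gives

$$
x_i(t)=S^{t-t_0-1}x_i(t_0+1)+\sum_{\tau=0}^{t-t_0-2}S^\tau Bz_i(t-\tau),
$$

which is bounded because $|z_i|\le M$.

Subtract the average of this identity over the agents and apply Minkowski's inequality. Since $t\le(\tau+1)(t-\tau)$ for $0\le\tau\le t-1$, there is a constant $C$ with

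$$
\begin{aligned}
\|x_i(t)-\bar x(t)\|_{L^2}&\le C\rho^t+C\sum_{\tau=0}^{t-1}\rho^\tau(t-\tau)^{-\nu/2}\\
&\le C\rho^t+Ct^{-\nu/2}\sum_{\tau\ge0}\rho^\tau(\tau+1)^{\nu/2}.
\end{aligned}
$$

The series converges, so the right side is $O(t^{-\nu/2})$. ∎

**Theorem 2.** *Let the topology be fixed, and let Assumptions 1–4 hold.*

*i) If $\beta f_M>\gamma d_{\max}$, the MAS reaches consensus.*

*ii) If $\beta f_M>\gamma d_{\max}+\frac12$ and $\gamma\lambda_2>1$, then $E\|x_i(t)-\bar x(t)\|^2=O(1/t)$ for every $i$.*

*Proof.* In case i), $\mu>0$, so some $\nu$ is admissible. In case ii), $\mu>1$, so $\nu=1$ is admissible. Apply Theorem 1 and Lemma 4. ∎

## V. Consensus under Markovian switching topologies

When the graph switches, (7) contains $g_{m(t)}$, whereas Lemma 2 controls $\bar g$. A Poisson correction, as in [11]–[13], absorbs the difference.

**Lemma 5.** *Under Assumptions 1–3, there is a sequence $U(t)=EV(y(t))+O(1/t)$ that satisfies (9) for some $C>0$.*

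*Proof.* By irreducibility, the left kernel of $I-P$ is spanned by $\pi$, so its range is $\{\xi:\sum_k\pi_k\xi_k=0\}$. For each $y$, the vector $(g_k(y)-\bar g(y))_k$ lies in this range. Applying a fixed linear right inverse of $I-P$ on the range, we obtain functions $\phi_1,\dots,\phi_h$ with

$$
g_k+\sum_lP_{kl}\phi_l=\phi_k+\bar g .\tag{11}
$$

Each $\phi_k$ is a linear combination of the smooth functions $g_l$, and so is bounded and Lipschitz on $\mathcal C$. Define

$$
U(t)=E\Big[V(y(t))+\frac1t\,\phi_{m(t)}(y(t))\Big]=EV(y(t))+O(1/t).
$$

The state $y(t)$ is a function of earlier modes and of noises independent of the chain. Hence, given $y(t)$ and $m(t)=k$, the next mode equals $l$ with probability $P_{kl}$. Together with $y(t+1)-y(t)=O(1/t)$, this gives

$$
\frac1{t+1}E\,\phi_{m(t+1)}(y(t+1))=\frac1t\,E\sum_lP_{m(t),l}\,\phi_l(y(t))+O(t^{-2}).
$$

Add this to (7), and use (11) and then Lemma 2:

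$$
U(t+1)\le U(t)+\frac1tE\,\bar g(y(t))+O(t^{-2})\le U(t)-\frac\mu tEV(y(t))+O(t^{-2}).
$$

Replacing $EV(y(t))$ by $U(t)+O(1/t)$ yields (9). ∎

**Theorem 3.** *Under Assumptions 1–3, the bounds (10) hold for every admissible $\nu$, for any $h$ and any initial distribution of the chain. If Assumption 4 also holds, then:*

*i) If $\beta f_Mw_{\min}>\gamma\Delta$, the MAS reaches consensus.*

*ii) If $\beta f_Mw_{\min}>\gamma\Delta+\frac12$ and $\gamma\lambda_2>1$, then $E\|x_i(t)-\bar x(t)\|^2=O(1/t)$ for every $i$.*

*Proof.* Since $\nu\le1$, Lemmas 5 and 3 give $EV(y(t))=O(t^{-\nu})$. This implies (10), as in Theorem 1. The conditions in i) and ii) say that $\mu>0$ and $\mu>1$, respectively, and Lemma 4 completes the proof. ∎

*Remark 3.* In [1, Appendix III], the switching matrices are replaced by their stationary means inside expectations that also contain the state. Convergence of the law of $m(t)$ does not by itself justify this, because the state is correlated with $m(t)$ through earlier modes. Lemma 5 accounts for that correlation.

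## VI. Comparison with the original gain conditions

It remains to check that every pair of gains allowed in [1] is covered. Define the matrices $Q$, $W_k$ and $J$ by

$$
(Qz)_{ij}=z_j\quad((i,j)\in\mathcal E),\qquad (W_ke)_i=\sum_ja_{ij}^ke_{ij},\qquad (Jz)_i=z_i-\bar z .
$$

After dropping an orthogonal factor that does not affect norms, the constants of [1] are

$$
\lambda_G=\max_k\|JW_k\|^2,\qquad\lambda_{QW}=\max_k\|QW_k\|^2,\qquad\lambda_{QL}=\max_k\|QL_k\|^2,
$$

$$
\alpha=2\sqrt{\lambda_{QW}}+\lambda_{QL}\lambda_2/\lambda_G,\qquad\pi_{\min}=\min_k\pi_k .
$$

For a fixed topology, $\pi_{\min}=1$.

**Corollary 1** ([1, Theorems 2 and 4]). *Let Assumptions 1–4 hold.*

*i) The MAS reaches consensus if*

$$
\beta>\frac1{2f_M\pi_{\min}}\Big(\frac{\gamma\lambda_G^2}{\lambda_2^3}+\gamma\alpha\Big).
$$

*ii) For every $i$, $E\|x_i(t)-\bar x(t)\|^2=O(1/t)$ if $\gamma>1/\lambda_2$ and*

$$
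\beta>\frac1{2f_M\pi_{\min}}\Big(\frac{\gamma^2\lambda_G^2}{\lambda_2^2(\gamma\lambda_2-1)}+\gamma\alpha+1\Big).
$$

*Proof.* Choose $i$ and $k$ such that $i$ has $d_{\max}$ neighbors in $G_k$. As $j$ and $j'$ range over these neighbors, the rows $(j,i)$ and columns $(i,j')$ of $QW_k$ form a $d_{\max}\times d_{\max}$ block of ones. Hence $\alpha\ge2\|QW_k\|\ge2d_{\max}\ge2\Delta$. Also $w_{\min}\ge\pi_{\min}$.

Discard the first term in each bracket, which is nonnegative. The two conditions then give $\beta f_Mw_{\min}>\gamma\Delta$ and $\beta f_Mw_{\min}>\gamma\Delta+\frac12$, respectively. Theorem 3 applies, or Theorem 2 when $h=1$. ∎

The same comparison, combined with (10), recovers the results on compressed states and estimates in [1, Theorems 1 and 3].

**Example 1.** On a fixed ring of $N\ge3$ agents, $d_{\max}=\lambda_G=2$ and $\lambda_2<40/N^2$. The condition in Corollary 1 i) forces

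$$
\beta f_M/\gamma>2/\lambda_2^3>N^6/32000,
$$

which exceeds $3\times10^7$ for $N=100$. Theorem 2 i) requires only $\beta f_M/\gamma>2$, for every $N$.

## VII. Conclusion

The one-bit consensus theorem of [1] follows from a single Lyapunov function, the Laplacian potential plus the weighted squared estimation errors. Identity (8) bounds its drift, a Poisson correction handles Markovian switching, and a stable filter transfers the rate to the full state.

The gain conditions obtained here are sufficient, and we do not claim that they are necessary. The proof uses the symmetry of the averaged Laplacian, so general directed networks would need a further idea.
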